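# Indefiniteness of the Transformed Kendall's Tau Matrix: Sharp Thresholds and the Cost of Positive Semidefinite Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based graph estimation starts from the sine-transformed Kendall's tau matrix, which need not be positive semidefinite. One must then either solve a nonconvex problem or repair the matrix. We determine when this choice arises and what the standard repairs cost, for transelliptical scale mixtures with bounded latent spectrum. With $n$ observations of $d$ variables, the matrix is indefinite under every such model once $d/n$ exceeds $(1-\sqrt{1-3/\pi})^2\approx0.6205$, and this constant is optimal. In high dimensions, its max-norm distance to the positive semidefinite cone is asymptotically at least $\sigma\sqrt{2\log(d/n)/n}$, where $\sigma$ is explicit and is attained at the identity. Both standard repairs are biased. Eigenvalue clipping converges to a different correlation matrix and creates false edges. Every max-norm projection loses root-$n$ consistency, and can be inconsistent on a clique where the unrepaired matrix is consistent.

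## 1 Introduction

Semiparametric graphical models describe the dependence among many variables without specifying their marginal distributions (Liu et al., 2012a,b; Xue and Zou, 2012). Many procedures for these models plug the transformed Kendall's tau matrix $\widehat S$ into a method designed for Gaussian data. Since $\widehat S$ can have negative eigenvalues, the resulting problem can be nonconvex or have no solution. The usual response is to delete the negative eigenvalues (Rousseeuw and Molenberghs, 1993), or to project onto the positive semidefinite (PSD) cone in the max norm (Zhao et al., 2014).

Zhao and Liu (2016) take the other route. Their path-following algorithm APISTA works with the indefinite matrix itself, and it outperforms a projection-based competitor in simulations. This leaves open whether indefiniteness is typical and whether the repair itself does harm. The standard guarantee is only an upper bound: a projection at most doubles the error in the norm in which it is taken (Zhao et al., 2014; Wegkamp and Zhao, 2016; Datta and Zou, 2017). We prove four results.

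1. $\widehat S$ is indefinite once $d>0.6205\,n$, whatever the graph and the tails. The constant is optimal (Theorem 4.1).
2. Its max-norm distance to the PSD cone has the same order as its whole estimation error. We find the optimal constant, which also gives the point at which the rank-based graphical Lasso ceases to exist (Theorem 4.2).
3. Eigenvalue clipping undoes the sine transform. For a Gaussian copula, the rescaled result estimates Spearman's rho when $n\ll d\ll n^2$, and Kendall's tau when $n^2\ll d\ll n^3$ (Theorem 4.4).
4. Every max-norm projection shrinks weak correlations by an explicit factor, which is $3/\pi$ for a Gaussian copula (Theorem 4.6).

The closest earlier work concerns the untransformed Kendall matrix. For independent variables, Bandeira et al. (2017) find its limiting spectrum when $d\asymp n$, and Bousseyroux et al. (2025) treat $d\asymp n^2$. The former result and a Taylor expansion already give indefiniteness above $0.6205$ in the independent case. Li et al. (2021) treat Gaussian dependence when $d\asymp n$, and our Lemma 3.1 follows their use of the Hoeffding decomposition. Han and Liu (2017) and Barber and Kolar (2018) give upper bounds on spectral errors of $\widehat S$. In other models, Fan et al. (2019) compare projected and unprojected estimators numerically, and Hansen (2026) studies the nearest correlation matrix under entrywise noise.

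NOTATIONS: We write $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, nuclear and max norms, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. The spectral positive and negative parts satisfy $A=A_+-A_-$. The matrix $f[A]$ has entries $f(A_{jk})$, and $A^{\circ l}$ has entries $A_{jk}^l$. We identify a kernel with its integral operator on Gaussian $L^2$, whose norm is $\|\cdot\|_{\rm op}$. Limits are taken as $n\to\infty$. The constants $c,C>0$ do not depend on $n$ or $d$.

## 2 Background and Problem Setup

### 2.1 Transelliptical Scale Mixtures

**Definition 2.1.** The independent observations $X_1,\dots,X_n\in\mathbb R^d$ follow a transelliptical scale mixture if
$$(f_1(X_{i1}),\dots,f_d(X_{id}))^T=\xi_iZ_i .$$
Here the $f_j$ are strictly increasing, $Z_i\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$, and the $\xi_i$ are copies of a scale variable $\xi>0$, independent of the $Z_i$.

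A constant $\xi$ gives the Gaussian copula. The family also contains the multivariate $t$ models simulated by Zhao and Liu (2016). Throughout, the law of $\xi$ is arbitrary but fixed, and $\Sigma$ is any sequence of correlation matrices with
$$\psi^{-1}I\preceq\Sigma\preceq\psi I$$
for a fixed $\psi$. The graph is the support of $\Sigma^{-1}$.

**Definition 2.2.** The Kendall matrix and its transform are
$$\widehat T_{jk}=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(X_{ij}-X_{i'j})\operatorname{sign}(X_{ik}-X_{i'k}),\qquad \widehat S=\sin\big[\tfrac\pi2\widehat T\big].$$
We have $T=\mathbb E\widehat T=\frac2\pi\arcsin[\Sigma]$.

### 2.2 Nonconvex Loss and Its Repairs

APISTA estimates column $j$ of $\Sigma^{-1}$ by a local solution of
$$\min_\theta\ \tfrac12\theta^T\widehat S\theta-\theta_j+\mathcal R_\lambda(\theta),\tag{2.1}$$
where $\mathcal R_\lambda$ is the $\ell_1$, SCAD or MCP penalty. If $\widehat S$ is indefinite, (2.1) is unbounded below for every $\lambda$.

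*Eigenvalue clipping* replaces $\widehat S$ by $\widehat S_+$, possibly rescaled to unit diagonal. For the second repair, define
$$\delta(\widehat S)=\min_{S\succeq0}\|S-\widehat S\|_{\max}\le1 .$$
A *max-norm projection* is any measurable map $\widehat S\mapsto\widetilde S\succeq0$ with $\|\widetilde S-\widehat S\|_{\max}\le(1+o(1))\,\delta(\widehat S)$, where the $o(1)$ is deterministic. This allows arbitrary tie-breaking and approximate solvers.

## 3 Method

### 3.1 A Gram Matrix Minus a Deterministic Matrix

Let $\xi'$ be an independent copy of $\xi$, and let $\mathcal H$ be the $L^2$ space of its law. Define $\phi_\xi(x)\in\mathcal H$ and a kernel $\mathsf k_\xi$ by
$$\phi_\xi(x)(\xi')=\sqrt\pi\,\{2\Phi(\xi x/\xi')-1\},\qquad \mathsf k_\xi(x,y)=\langle\phi_\xi(x),\phi_\xi(y)\rangle_{\mathcal H}.$$
Let $P_i\succeq0$ have entries $\mathsf k_{\xi_i}(Z_{ij},Z_{ik})$, and let $P=n^{-1}\sum_iP_i$. The Gaussian arcsine identity gives $\mathbb EP=\mathcal K[\Sigma]$, where
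$$\mathcal K(r)=2\,\mathbb E\arcsin\Big(\frac{\xi^2r}{\xi^2+\xi'^2}\Big)=\sum_{l\text{ odd}}\kappa_lr^l.\tag{3.1}$$
All these $\kappa_l$ are positive, $\kappa_1=1$, and $\pi/3\le\mathcal K(1)\le\pi/2$. By the Schur product theorem,
$$B=\mathcal K[\Sigma]-\Sigma\quad\text{and}\quad B'=\arcsin[\Sigma]-\Sigma$$
are PSD with spectral norm at most $\psi$.

Call a family $\mathsf g=(\mathsf g_\xi)$ of symmetric kernels *admissible* if it is uniformly bounded and odd in each argument. Let $N(\mathsf g)$ be the matrix with zero diagonal and off-diagonal entries $n^{-1}\sum_i\mathsf g_{\xi_i}(Z_{ij},Z_{ik})$.

**Lemma 3.1.** We have
$$\frac1d\mathbb E\|\widehat S-(P-B)\|_{\rm F}^2\le C\Big(\frac1n+\frac d{n^2}\Big),\qquad \frac1d\mathbb E\big\|\widehat S-(\tfrac\pi2\widehat T-B')\big\|_{\rm F}^2\le C\Big(\frac1n+\frac d{n^3}\Big).$$
If $\Sigma=I$ and $\log d\le n$, then $\|\widehat S-I-N(\mathsf k)\|_{\max}=O_P(\log d/n)$.

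Appendix A gives the proof. The lemma identifies the source of indefiniteness: $\widehat S$ fluctuates like a Gram matrix with diagonal $\mathcal K(1)>1$, although its own diagonal is $1$.

### 3.2 Removing the Excess Trace

A repair has to remove this excess, and the cheapest way is to lower all eigenvalues of $\mathsf k_\xi$ by a common amount. Since $\mathbb E\operatorname{tr}\mathsf k_\xi=\mathcal K(1)>1$, there is a unique $\nu\in(0,\pi)$ with $\mathbb E\operatorname{tr}(\mathsf k_\xi-\nu)_+=1$. In the spectral sense, put
$$\mathsf p_\xi=(\mathsf k_\xi-\nu)_+,\qquad \mathsf h_\xi=\mathsf k_\xi-\mathsf p_\xi=\min(\mathsf k_\xi,\nu).$$
Each has the form $\langle\phi_\xi(x),W\phi_\xi(y)\rangle_{\mathcal H}$ with $0\preceq W\preceq I$, so both are admissible and PSD.

For independent standard normal $\zeta,\zeta'$, let $\langle\mathsf g,\mathsf g'\rangle=\mathbb E\,\mathsf g_\xi(\zeta,\zeta')\mathsf g'_\xi(\zeta,\zeta')$, with norm $\|\mathsf g\|$. Since $\mathsf h_\xi=\nu$ on the range of $\mathsf p_\xi$, we have $\langle\mathsf h,\mathsf p\rangle=\nu$. Our results involve three constants:
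$$\gamma^*=\sup_{x>0}\frac{1-\mathbb E\operatorname{tr}\{\mathsf k_\xi^2(x+\mathsf k_\xi)^{-1}\}}{x},\qquad \sigma=\|\mathsf h\|,\qquad \Gamma=\mathbb E\,\zeta\zeta'\,\mathsf p_\xi(\zeta,\zeta').\tag{3.2}$$
They depend only on the law of $\xi$. From $\mathsf h_\xi\succeq(\nu/\pi)\mathsf k_\xi$ and $\kappa_1=1$, we get $\sigma>0$ and $\Gamma\le1-\nu/\pi<1$.

For the Gaussian copula, $\mathsf k_\xi$ has rank one and eigenvalue $\pi/3$. Then
$$\gamma^*=\gamma_0:=\big(1-\sqrt{1-3/\pi}\big)^2,\qquad\sigma=\frac\pi3-1,\qquad\Gamma=\frac3\pi .$$

## 4 Theory

The results on the max norm use the following scaling.

**Assumption 4.1.** For some $c_0>0$ we have $d\ge n^{1+c_0}$, and $\log d=o(n^{1/3})$.

We write $t_0=\sqrt{2\log(d/n)/n}$. Under this assumption $t_0\asymp\sqrt{\log d/n}$.

### 4.1 Computational Theory

We begin with the question of when (2.1) is nonconvex.

**Theorem 4.1 (Threshold for Indefiniteness).**

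(1) For every law of $\xi$ we have $\gamma^*\le\gamma_0$. If $\liminf d/n>\gamma^*$, then for every sequence $\Sigma$, the matrix $\widehat S$ is indefinite with probability tending to one.

(2) For the Gaussian copula with $\Sigma=I$ and $d/n\to\gamma\in(0,\infty)$,
$$\Lambda_{\min}(\widehat S)\to1-\frac\pi3+\frac\pi3(1-\sqrt\gamma)_+^2\quad\text{in probability.}$$
This limit is positive exactly when $\gamma<\gamma_0$.

Appendix C gives the proof. Neither dependence nor heavy tails can postpone indefiniteness beyond $\gamma_0$. The next theorem measures how far a repair must move the matrix.

**Theorem 4.2 (Distance to the PSD Cone).** Under Assumption 4.1, for every law of $\xi$ and every sequence $\Sigma$,
$$\delta(\widehat S)\ge(\sigma-o_P(1))\sqrt{\frac{2\log(d/n)}n}.$$
If $\Sigma=I$, then $\delta(\widehat S)/t_0\to\sigma$ in probability.

Appendix D gives the proof. Since $\delta(\widehat S)\le\|\widehat S-\Sigma\|_{\max}=O_P(t_0)$, the repair is never of smaller order than the statistical error.

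**Corollary 4.3.** Under Assumption 4.1, fix $\epsilon\in(0,1)$ and consider the graphical Lasso
$$\min_{\Theta\succ0}\ \langle\widehat S,\Theta\rangle-\log\det\Theta+\lambda\sum_{j,k}|\Theta_{jk}| .$$
With probability tending to one, it is unbounded below for all $\lambda\le(1-\epsilon)\sigma t_0$. If $\Sigma=I$, then with probability tending to one it has a solution for all $\lambda\ge(1+\epsilon)\sigma t_0$.

### 4.2 Statistical Theory

We now identify what the repairs estimate. The negative part of $\widehat S$ turns out to be asymptotically deterministic.

**Theorem 4.4 (Limit of Eigenvalue Clipping).** Put $\mathcal L=\mathcal K$ if $n\ll d\ll n^2$, and $\mathcal L=\arcsin$ if $n^2\ll d\ll n^3$. In either regime,
$$\frac1d\,\mathbb E\big\|\widehat S_--(\mathcal L[\Sigma]-\Sigma)\big\|_{\rm F}^2\to0.$$
Hence, outside $o_P(d)$ columns, all entries of $\widehat S_+-\mathcal L[\Sigma]$ are uniformly $o_P(1)$.

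For the Gaussian copula, $\mathcal K(r)/\mathcal K(1)=\frac6\pi\arcsin(r/2)$ is Spearman's rho. In the second regime the rescaled limit is Kendall's tau, and weak correlations lose 36% of their size. This distortion changes the graph.

**Corollary 4.5 (False Edges).** Let $\Sigma_{jk}=r^{|j-k|}$ for a fixed $r\in(0,1)$, so that the graph is a chain. Replace $\widehat S$ in (2.1) by $\widehat S_+$, rescaled or not. In either regime of Theorem 4.4, there is a constant $\lambda_0>0$ with the following property. For all but $o_P(d)$ nodes $j$, every stationary point with $\lambda\le\lambda_0$ selects a false neighbor of $j$.

Appendix E proves both results. In contrast, APISTA on the unrepaired matrix recovers this chain with probability tending to one, using $\lambda\to0$ (Zhao and Liu, 2016, Theorem 4.12).

A max-norm projection keeps the max-norm rate, so any harm must appear on a finer scale. Let $\mathcal W_s$ be the set of $w\in\{0,\pm1\}^d$ with $s$ nonzero entries. Let $\Sigma_w$ have unit diagonal and off-diagonal entries $\rho w_jw_k$. Its graph is a single clique on $\mathcal S=\operatorname{supp}(w)$.

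**Theorem 4.6 (Bias of Max-norm Projection).** Suppose that Assumption 4.1 holds, $2\le s\le n/\log d$, and $d\ge(ns^2)^{1+c_0}$. Let $\rho=c_1\sqrt{\log d/(ns)}$, where $c_1\in(0,1/2]$ is small enough in terms of $c_0$. Then every max-norm projection satisfies
$$\frac1{|\mathcal W_s|}\sum_{w\in\mathcal W_s}\mathbb E_{\Sigma_w}\Big[\frac1{s(s-1)}\sum_{j\ne k}w_jw_k\widetilde S_{jk}\Big]=(\Gamma+o(1))\,\rho.\tag{4.1}$$
Consequently, for some $w\in\mathcal W_s$,
$$\mathbb E\|(\widetilde S-\Sigma_w)_{\mathcal S\mathcal S}\|_2\ge c\sqrt{\frac{s\log d}n},\quad\text{whereas}\quad\mathbb E\|(\widehat S-\Sigma_w)_{\mathcal S\mathcal S}\|_2\le C\sqrt{\frac sn}.\tag{4.2}$$
For $s=2$ and for $s=\lfloor n/\log d\rfloor$, the error of $\widetilde S$ exceeds $c\sqrt{s\log d/n}$ with probability bounded away from zero.

Appendix F gives the proof. The case $s=2$ shows that no max-norm projection is uniformly root-$n$ consistent for single entries. The case $s=\lfloor n/\log d\rfloor$ shows that projection can turn a consistent estimate of a clique into an inconsistent one.

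## 5 Discussions

These results give a statistical reason to work with the indefinite matrix, separate from the choice of penalty. Its negative part offsets a bias in its positive part, and both standard repairs disturb that balance.

Several limits should be noted.

- We assume a fixed scale law and a bounded latent spectrum.
- The threshold $\gamma^*$ is proved sharp only for the Gaussian copula, and the constant in Theorem 4.2 is proved exact only at $\Sigma=I$.
- The edges in Theorem 4.6 are weak. That theorem does not assert that max-norm projection misselects graphs with strong edges.
- The results concern repairs of $\widehat S$, not all PSD estimators. For Gaussian copulas, the normal-score matrix is PSD and matches the latent sample correlation to first order (Zhao, 2026).

## References

Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21**.

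Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18**.

Bandeira, A. S., Lodhia, A. and Rigollet, P. (2017). Marčenko–Pastur law for Kendall's tau. *Electron. Commun. Probab.* **22**.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* **46**.

Bousseyroux, P., Espana, T. and Smerlak, M. (2025). Another Marčenko–Pastur law for Kendall's tau. Preprint.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* **45**.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* **17**.

Fan, R., Jang, B., Sun, Y. and Zhou, S. (2019). Precision matrix estimation with noisy and missing data. arXiv:1904.03548.

Feldheim, O. N. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* **20**.

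Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* **23**.

Hansen, P. R. (2026). Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

Li, Z., Wang, C. and Wang, Q. (2021). On eigenvalues of a high-dimensional Kendall's rank correlation matrix with dependence. arXiv:2109.13624.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012a). High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* **40**.

Liu, H., Han, F. and Zhang, C.-H. (2012b). Transelliptical graphical models. *Adv. Neural Inf. Process. Syst.* **25**.

Rousseeuw, P. J. and Molenberghs, G. (1993). Transformation of non positive semidefinite correlation matrices. *Comm. Statist. Theory Methods* **22**.

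Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* **22**.

Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* **40**.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

Zhao, T. and Liu, H. (2016). Accelerated path-following iterative shrinkage thresholding algorithm with application to semiparametric graph estimation. *J. Comput. Graph. Statist.* **25**.

Zhao, T., Roeder, K. and Liu, H. (2014). Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *J. Comput. Graph. Statist.* **23**.

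## A Proof of Lemma 3.1

*Proof.* Put $x_{jk}=\frac\pi2(\widehat T_{jk}-T_{jk})$. By Hoeffding (1963), it is sub-Gaussian with variance proxy $C/n$. Since $\widehat S_{jk}=\Sigma_{jk}\cos x_{jk}+(1-\Sigma_{jk}^2)^{1/2}\sin x_{jk}$,
$$|\widehat S_{jk}-\Sigma_{jk}-x_{jk}|\le2|\Sigma_{jk}x_{jk}|+|x_{jk}|^3.\tag{A.1}$$
Squaring, summing and using $\|\Sigma\|_{\rm F}^2\le\psi d$ proves the second bound.

Given observation $i$, the kernel of $\widehat T_{jk}$ has conditional mean $\pi^{-1}(P_i)_{jk}+v_{ijk}$. Here $v_{ijk}$ is an average over $\xi'$ of the covariance of two signs, which are functions of two normal variables with correlation $\Sigma_{jk}$. The Hermite expansion gives $|v_{ijk}|\le|\Sigma_{jk}|$. Hoeffding's decomposition reads
$$x_{jk}=(P-\mathbb EP)_{jk}+\frac\pi n\sum_i(v_{ijk}-\mathbb Ev_{ijk})+U_{jk},$$
where $U_{jk}$ is a degenerate U-statistic of order two with a bounded kernel. Any such statistic satisfies (Arcones and Giné, 1993)
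$$\mathbb P(n|U|>u)\le Ce^{-cu}.\tag{A.2}$$
The last two terms therefore have second moments at most $C\Sigma_{jk}^2/n$ and $C/n^2$. With (A.1), this proves the first bound.

If $\Sigma=I$ and $j\ne k$, then $v_{ijk}=\mathbb EP_{jk}=0$. A union bound in (A.1) and (A.2) gives the last claim. □

## B Two Lemmas on Kernel Matrices

Let $z_1,\dots,z_d$ be independent $N(0,I_n)$ vectors. For a symmetric square-integrable kernel $H$, let $\mathbf H$ have zero diagonal and off-diagonal entries $H(z_j,z_k)$. When $\Sigma=I$, we use the latent columns $z_j=(Z_{ij})_{i\le n}$ and condition on the scales.

**Lemma B.1.** Let $R^2=\mathbb E\max_j\sum_k\mathbf H_{jk}^2$. Then
$$(\mathbb E\|\mathbf H\|_2^2)^{1/2}\le d\|H\|_{\rm op}+CR\sqrt{\log d}.$$
If $|H|\le b$ and $\sup_x\mathbb EH(x,z_1)^2\le v$, then $R^2\le2dv+b^2\log d$.

*Proof.* We use Rudelson's inequality (Vershynin, 2012, Theorem 5.48). If $M$ has $m\le d$ independent rows with common second moment $V$, then
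$$(\mathbb E\|M\|_2^2)^{1/2}\le\sqrt{m\|V\|_2}+C\big(\log d\cdot\mathbb E\max_j\|M_{j*}\|_2^2\big)^{1/2}.$$
By finite-dimensional approximation, the rows may lie in a Hilbert space.

Split the indices into parts of sizes $m=\lfloor d/2\rfloor$ and $m'=d-m$, and let $M$ be the corresponding off-diagonal block of $\mathbf H$. Given the second part, the rows of $M$ are independent. Their second moment is the Gram matrix of the $m'$ functions $H(\cdot,z_k)$. These functions are themselves independent, with second moment $H^2$ as an operator. Also $m\|H(\cdot,z_k)\|_{L^2}^2$ is the conditional mean of $\|M_{*k}\|_2^2$. Two applications of the inequality give
$$(\mathbb E\|M\|_2^2)^{1/2}\le\sqrt{mm'}\,\|H\|_{\rm op}+CR\sqrt{\log d}.$$
A uniformly random split separates each pair with the same probability, which is at least $1/2$. Hence $\|\mathbf H\|_2$ is at most twice the average of $\|M\|_2$ over splits. This proves the first claim.

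For the second, $\mathbb E\exp(\sum_k\mathbf H_{jk}^2/b^2)\le\exp(2dv/b^2)$. Sum over $j$ and apply Jensen's inequality. □

For $F:\mathbb R^n\to\mathbb R$, $b\in\mathbb R^n$ and $J\subseteq\{1,\dots,n\}$, define the Walsh coefficient
$$\widehat F_b(J)=\mathbb E_\varepsilon\Big[F(\varepsilon\circ b)\prod_{i\in J}\varepsilon_i\Big],$$
where $\varepsilon$ is uniform on $\{\pm1\}^n$.

**Lemma B.2.** Let $H(x,y)=F(b(x,y))$, where $b_i(x,y)=\mathsf g_{\xi_i}(x_i,y_i)$ and $\mathsf g$ is admissible. Then $\|H\|_{\rm op}\le\sup_{b,J}|\widehat F_b(J)|$.

*Proof.* We have $H(\varepsilon\circ x,\varepsilon'\circ y)=F(\varepsilon\circ\varepsilon'\circ b(x,y))$. For fixed $x,y$, this is a convolution kernel on $\{\pm1\}^n$ with eigenvalues $\widehat F_b(J)$. In the bilinear form of $H$, replace $(x,y)$ by $(\varepsilon\circ x,\varepsilon'\circ y)$, which has the same law. Bound the average over signs by the largest absolute eigenvalue, and then apply Cauchy–Schwarz in $(x,y)$. □

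## C Proof of Theorem 4.1

*Proof of Result (1).* Expand $\phi_\xi(x)=\sum_lc_l(\xi)\mathrm{He}_l(x)$ in orthonormal Hermite polynomials, so that $\kappa_l=\mathbb E\|c_l\|^2$. The operator $\widetilde{\mathsf k}_\xi=\sum_lc_lc_l^T$ on $\mathcal H$ has the same nonzero eigenvalues as $\mathsf k_\xi$.

Test $\widetilde{\mathsf k}_\xi$ on the constant function. Its top eigenvalue has mean at least $\pi\mathbb E(2F(\xi\zeta)-1)^2=\pi/3$, where $F$ is the distribution function of $\xi\zeta$. Since $t\mapsto t^2/(x+t)$ is increasing and convex,
$$\mathbb E\operatorname{tr}\{\mathsf k_\xi^2(x+\mathsf k_\xi)^{-1}\}\ge\frac{(\pi/3)^2}{x+\pi/3}\ge\frac\pi3-x.\tag{C.1}$$
The first inequality gives $\gamma^*\le\gamma_0<1$.

By passing to subsequences, we may assume that $d/n\to\gamma\in(\gamma^*,\infty)$. If $d/n\to\infty$, we use an $n\times n$ principal submatrix instead.

Put $M=P-B$. The map $A\mapsto A_-$ is a Frobenius contraction, so Lemma 3.1 gives $\operatorname{tr}\widehat S_-=\operatorname{tr}M_-+o_P(d)$. One observation changes $\operatorname{tr}M_-$ by at most $\pi d/n$, so $d^{-1}\operatorname{tr}M_-$ has variance $O(1/n)$. It therefore suffices to derive a contradiction from
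$$\mathbb E\operatorname{tr}M_-=o(d)\quad\text{along a subsequence.}\tag{C.2}$$

*Step 1: a matrix equation.* We use a leave-one-out argument of the kind in Bai and Zhou (2008). Fix $\epsilon,\eta\in(0,1)$. Let $G=(M+\epsilon+\mathrm i\eta)^{-1}$, and let $G'$ be the same resolvent with $P_1/n$ removed. Put
$$G_\eta=\mathbb E(M_++\epsilon+\mathrm i\eta)^{-1},\qquad G_0=\mathbb E(M_++\epsilon)^{-1}.$$
By (C.2) and the resolvent identity, $\mathbb EG$ and $\mathbb EG'$ are within $o(d)$ of $G_\eta$ in nuclear norm.

Write $P_1=YY^T$, where $Y$ has rows $\phi_{\xi_1}(Z_{1j})$ and $\|Y\|_{\rm F}^2\le\pi d$. Define
$$Q=\frac1nY^TG'Y,\qquad Q_\eta=\frac1n\mathbb E[Y^TG_\eta Y\mid\xi_1]=\sum_l\frac{\operatorname{tr}(G_\eta\Sigma^{\circ l})}n\,c_lc_l^T.$$
We claim that $\mathbb E\|Q-Q_\eta\|_{\rm F}^2\to0$. Fix $\xi_1,\xi',\xi''$. The kernel of $Q$ at $(\xi',\xi'')$ is $y^TG'y'/n$, where $y,y'$ are bounded Lipschitz functions applied to the coordinates of $Z_1$.

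- Given $G'$, its variance is $O(1/n)$ by the Gaussian Poincaré inequality.
- Its conditional mean is $\operatorname{tr}(G'V)/n$, where $V=\sum_lc_l(\xi_1)(\xi')\,c_l(\xi_1)(\xi'')\,\Sigma^{\circ l}$ satisfies $\|V\|_2\le\pi\psi$.
- This conditional mean has variance $O(1/n)$ by bounded differences. Its expectation is $\operatorname{tr}(G_\eta V)/n+o(1)$.

All these quantities are bounded uniformly in the scales, so dominated convergence proves the claim.

The Hermitian part of $Q_\eta$ is PSD, so $\Omega=(I+Q_\eta)^{-1}$ has norm at most one. The identity $G'Y=GY(I+Q)$ gives
$$GP_1=G'Y\Omega Y^T-GY(Q-Q_\eta)\Omega Y^T.$$
The last term has expected nuclear norm $o(d)$. Moreover, $G'$ is independent of $Y\Omega Y^T$, whose mean is $\sum_l\mathbb E(c_l^T\Omega c_l)\Sigma^{\circ l}$. By exchangeability,
$$I=\mathbb E[GP_1]+\mathbb EG\,(\epsilon+\mathrm i\eta-B).$$
Substitute the preceding expression and replace $\eta$ by $0$. The replacement costs $O(\eta d)$ in nuclear norm for fixed $\epsilon$. Since $\eta$ is arbitrary,
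$$\Big\|G_0\Big(\Sigma-\sum_lr_l\Sigma^{\circ l}+\epsilon I\Big)-I\Big\|_*=o(d),\qquad r_l=\mathbb E\,c_l^TQ_0(I+Q_0)^{-1}c_l\ge0.\tag{C.3}$$
We also have $\|G_0^{-1}\|_2\le C$. Indeed, $G_0^{-1}\preceq\mathbb EM_++\epsilon I$ by operator convexity, $M_+\preceq(M^2+I)/2$, and $\mathbb EM^2\preceq\Sigma^2+(\pi d/n)\mathcal K[\Sigma]$.

*Step 2: eliminating $\Sigma$.* Define $x=n^{-1}\operatorname{tr}(G_0^{-1}\Sigma^{-1})>0$. Oppenheim's inequality gives $\det\Sigma^{\circ l}\ge\det\Sigma$. The arithmetic–geometric mean inequality then yields
$$\operatorname{tr}(\Sigma^{\circ l}\Sigma^{-1})\ge d,\qquad\operatorname{tr}(G_0\Sigma^{\circ l})\operatorname{tr}(G_0^{-1}\Sigma^{-1})\ge d^2.$$
Put $u=(n/d)^2x$. The first inequality and (C.3) give
$$\frac dn\,u=\frac1d\operatorname{tr}(G_0^{-1}\Sigma^{-1})\le1-\sum_lr_l+\epsilon\psi+o(1).\tag{C.4}$$
The second gives $Q_0\succeq\widetilde{\mathsf k}_{\xi_1}/u$. Since $t/(1+t)$ is operator monotone, (3.2) and (C.1) imply
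$$\sum_lr_l\ge\mathbb E\operatorname{tr}\{\mathsf k_\xi^2(u+\mathsf k_\xi)^{-1}\}\ge\max\{1-\gamma^*u,\ \pi/3-u\}.$$
Inserting the two bounds into (C.4), we get
$$(d/n-\gamma^*)\,u\le\epsilon\psi+o(1),\qquad u\ge\pi/3-1-\epsilon\psi-o(1).$$
These are incompatible for small $\epsilon$. □

*Proof of Result (2).* Let $a=2\Phi-1$. For a pair $e=(i<i')$, write $\operatorname{sign}(x_i-x_{i'})=\alpha_e(x)+q_e(x)$ with $\alpha_e(x)=a(x_i)-a(x_{i'})$. Then $\widehat T_{jk}=W_{jk}+H(z_j,z_k)$, where
$$W=\frac2{n-1}\,a[Z]^T\Big(I-\frac{\mathbf 1\mathbf 1^T}n\Big)a[Z],\qquad H=\binom n2^{-1}\sum_e(\alpha_e\otimes q_e+q_e\otimes\alpha_e+q_e\otimes q_e).$$
The $q_e$ are orthogonal with squared norm $1/3$, and the Gram matrix of the $\alpha_e$ has norm $n/3$. Thus $\|H\|_{\rm op}=O(n^{-3/2})$. Each off-diagonal entry of $\mathbf H$ satisfies (A.2), so $R^2\le Cd\log^2d/n^2$. Lemma B.1 gives $\|\mathbf H\|_2=o_P(1)$.

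Since $W_{jj}\to2/3$ uniformly, $\|\widehat T-W-I/3\|_2=o_P(1)$. The remainder in (A.1) has expected squared Frobenius norm $O(d^2/n^3)$. Hence
$$\big\|\widehat S-\tfrac\pi2W-(1-\tfrac\pi3)I\big\|_2=o_P(1).$$

For $\gamma<1$, we use the following consequence of Feldheim and Sodin (2010). An $n\times m$ matrix with independent, symmetric, uniformly bounded, unit-variance entries and $m/n\to\gamma$ has least singular value $\sqrt n(1-\sqrt\gamma+o_P(1))$.

This applies to $\sqrt3\,a[Z]$. After random sign changes of the rows, it also applies to $[\sqrt3\,a[Z],\mathbf 1]$. The least singular value of the column-centered version of $\sqrt3\,a[Z]$ lies between those of these two matrices. Therefore $\Lambda_{\min}(W)\to\frac23(1-\sqrt\gamma)^2$. For $\gamma\ge1$, interlacing gives the limit $0$. □

## D Proof of Theorem 4.2 and Corollary 4.3

The lower bound needs a dual certificate. We construct a matrix that puts its weight on unusually large entries of $N(\mathsf g)$, yet is spectrally close to a multiple of $N(\mathsf g)$.

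**Lemma D.1.** Let $\Sigma=I$, and let Assumption 4.1 hold. Fix an admissible $\mathsf g$ with $\|\mathsf g\|>0$ and $\epsilon\in(0,1/4)$. Put $\beta=\sqrt{1-2\epsilon}\,t_0/\|\mathsf g\|$. There is a random symmetric matrix $A$ with zero diagonal such that
$$\sum_{j,k}|A_{jk}|\le(1+o_P(1))d^2,\qquad\langle A,\widehat S\rangle=d^2\beta\{\langle\mathsf g,\mathsf k\rangle+o_P(1)\},\qquad\|A-n\beta N(\mathsf g)\|_2=o_P(d\beta).$$

*Proof.* Let
$$\mathcal B=\big\{b:\ \|b\|_\infty\le\sup|\mathsf g|,\ \ \big|\|b\|_2^2/n-\|\mathsf g\|^2\big|\le n^{-1/3}\big\}.$$
This set is invariant under sign changes. By Hoeffding's inequality, it contains all $b(z_j,z_k)$ with $j\ne k$, except with probability $2d^2e^{-cn^{1/3}}\to0$.

Put $\ell=n\beta^2\|\mathsf g\|^2=2(1-2\epsilon)\log(d/n)$ and $f(v)=e^{-\ell/2}\sinh v$. Let $f_0(v)$ be $f$ evaluated at $v$ truncated to $[-(1+\epsilon)\ell,(1+\epsilon)\ell]$. Then
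$$|f_0|\le b_0:=(d/n)^{1-4\epsilon^2}.$$
Define $F(b)=f_0(\beta\sum_ib_i)\,\mathbb 1(b\in\mathcal B)$ and $A_{jk}=F(b(z_j,z_k))$ for $j\ne k$.

*Walsh coefficients.* Fix $b\in\mathcal B$ and let $V=\beta\sum_i\varepsilon_ib_i$. Since $\ell=o(n^{1/3})$, we have $\prod_i\cosh(\beta b_i)=e^{\ell/2}(1+o(1))$ uniformly. Therefore $\mathbb E_\varepsilon|f_0(V)|\le1+o(1)$. The coefficient of $f(V)$ at $J$ is $(1+o(1))\prod_{i\in J}\tanh(\beta b_i)$ if $|J|$ is odd, and zero otherwise.

The function $f-f_0$ is odd, and its derivative is at most $\exp\{-\ell/2-\epsilon(1+\epsilon)\ell+(1+\epsilon)|v|\}$. Flipping one sign in $J$ changes $V$ by $O(\beta)$. So every coefficient of $(f-f_0)(V)$ is bounded by
$$C\beta\exp\{-\ell/2-\epsilon(1+\epsilon)\ell+(1+\epsilon)^2\ell/2\}=C\beta e^{-\epsilon^2\ell/2}.$$
Thus, uniformly over $b\in\mathcal B$,
$$\widehat F_b(\{i\})=\beta b_i+o(\beta),\qquad\widehat F_b(J)=o(\beta)\ \text{ for }|J|\ne1.\tag{D.1}$$
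For fixed $x$, the law of $b(x,z_1)$ is invariant under sign changes. Hence $\mathbb E|F(b(x,z_1))|\le1+o(1)$ and $\mathbb EF(b(x,z_1))^2\le2b_0$.

*The third claim.* By Lemma B.2 and (D.1), the kernel $F(b)-\beta\sum_ib_i\,\mathbb 1(b\in\mathcal B)$ has operator norm $o(\beta)$. The second part of Lemma B.1, with Hoeffding's inequality for the linear term, gives $R^2\le Cdb_0\log^2d$. So $R\sqrt{\log d}=o(d\beta)$, and Lemma B.1 proves the claim.

*The first two claims.* Given the scales, the averages of $|A_{jk}|$ and of $A_{jk}N(\mathsf k)_{jk}$ are U-statistics in the columns. Their variances are at most $Cb_0/d=o(\beta^2)$. The first has mean at most $1+o(1)$.

For the second, replacing $y$ by $\varepsilon\circ y$ multiplies $\mathsf k_{\xi_i}(x_i,y_i)$ by $\varepsilon_i$. Its conditional mean is therefore
$$\frac1n\sum_i\mathbb E_{x,y}\big[\widehat F_{b(x,y)}(\{i\})\,\mathsf k_{\xi_i}(x_i,y_i)\big]=\beta\{\langle\mathsf g,\mathsf k\rangle+o_P(1)\},$$
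by (D.1) and the law of large numbers. Lemma 3.1 lets us replace $N(\mathsf k)$ by $\widehat S$, because $\log d/n=o(\beta)$. □

We also need bounds on $N(\mathsf g)$ when $\Sigma=I$. The summands of $\sum_i\mathsf g_{\xi_i}(x_i,y_i)$ act on orthogonal subspaces. Given the scales, Lemma B.1 therefore gives
$$(\mathbb E\|nN(\mathsf g)\|_2^2)^{1/2}\le d\sup_\xi\|\mathsf g_\xi\|_{\rm op}+C\sqrt{dn}\log d.\tag{D.2}$$
Up to a diagonal of size at most $\pi n=o(d)$, the matrix $nN(\mathsf h)$ is the Gram matrix of conditionally independent vectors of squared norm at most $\pi n$. Deleting one vector lowers its top eigenvalue $\Lambda$ by at most $\pi n$, and these decrements sum to at most $\Lambda$. The Efron–Stein inequality gives conditional variance $O(nd)$. With (D.2),
$$\|nN(\mathsf h)\|_2\le d(\nu+o_P(1)).\tag{D.3}$$

*Proof of the lower bound.* Let $m=\lfloor d/\log d\rfloor$. Since $\|\Sigma\|_{\rm F}^2\le\psi d$, some set of $2m$ indices has off-diagonal squared mass at most $4\psi m^2/d$. Let $\mathcal A$ index its $m$ lightest rows. Then every row of $D=\Sigma_{\mathcal A\mathcal A}-I$ has squared norm at most $4\psi/\log d$. In particular $\|D\|_*=o(m)$.

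Write $Z_{i\mathcal A}=\Sigma_{\mathcal A\mathcal A}^{1/2}Z_i^0$ with $Z_i^0\sim N(0,I_m)$. Let $\widehat S^0$ be computed from the $\xi_iZ_i^0$. We have
$$\mathbb E(Z_{ij}-Z_{ij}^0)^2\le(D^2)_{jj}=o(1).$$
So the Kendall kernels of the two samples differ with probability $o(1)$, uniformly over entries. Bernstein's inequality for U-statistics (Hoeffding, 1963) and (A.1) give
$$\|\widehat S_{\mathcal A\mathcal A}-D-\widehat S^0\|_{\max}=o_P(t_0).$$

Apply Lemma D.1 to $\widehat S^0$ with $\mathsf g=\mathsf h$, noting that $\log(m/n)\sim\log(d/n)$. By (D.3), $\|A\|_2\le m\beta(\nu+o_P(1))$. Let $S\succeq0$ attain $\delta=\delta(\widehat S)$. Then
$$\langle A,\widehat S^0\rangle\le\|A\|_2\,(\operatorname{tr}S_{\mathcal A\mathcal A}+\|D\|_*)+(\delta+o_P(t_0))\sum_{j,k}|A_{jk}|.$$
Now use $\operatorname{tr}S_{\mathcal A\mathcal A}\le m(1+\delta)$ and $\langle\mathsf h,\mathsf k\rangle=\sigma^2+\nu$. Dividing by $m^2$,
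$$\beta(\sigma^2+\nu)\le\beta\nu+(1+o_P(1))\delta+o_P(t_0).$$
Thus $\delta\ge(\sqrt{1-2\epsilon}\,\sigma-o_P(1))t_0$, and $\epsilon$ is arbitrary. □

*Proof of the upper bound.* Let $\Sigma=I$, $\epsilon\in(0,1)$ and $t=(1+\epsilon)\sigma t_0$. As in covariance thresholding (Deshpande and Montanari, 2016), we show that the largest entries form a matrix of small spectral norm.

Let $f$ be soft thresholding at $t$, followed by truncation to $[-C_1t_0,C_1t_0]$. Take $\mathsf g=\mathsf h$ and $H=f(n^{-1}\sum_ib_i)\,\mathbb 1(b\in\mathcal B)$. For large $C_1$, with probability tending to one, $\mathbf H$ is the soft thresholding of $N(\mathsf h)$. In that case $\|N(\mathsf h)-\mathbf H\|_{\max}\le t$.

For $b\in\mathcal B$ and large $n$, Hoeffding's inequality gives
$$\mathbb P_\varepsilon\Big(\Big|\frac1n\sum_i\varepsilon_ib_i\Big|\ge t-\frac{2\pi}n\Big)\le q:=(n/d)^{1+\epsilon}.$$
Since $f$ is odd and 1-Lipschitz, flipping one sign bounds every Walsh coefficient by $\pi q/n$. Apply Lemmas B.1 and B.2 with $v=qC_1^2t_0^2$:
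$$\mathbb E\|\mathbf H\|_2\le\pi dq/n+Ct_0\sqrt{(dq+\log d)\log d}\to0.$$

Set $S=I+(1-\epsilon)N(\mathsf p)+\mathbf H$. The matrix $N(\mathsf p)$ is the off-diagonal part of a PSD matrix whose diagonal tends uniformly to $\mathbb E\operatorname{tr}\mathsf p_\xi=1$. Hence $S\succeq(\epsilon-o_P(1))I$. By Lemma 3.1, with probability tending to one,
$$\|S-\widehat S\|_{\max}\le t+\epsilon\|N(\mathsf p)\|_{\max}+o(t_0)\le(\sigma+C\epsilon)t_0.\qquad\square$$

*Proof of Corollary 4.3.* If $\lambda>\delta(\widehat S)$, some $S\succ0$ is within $\lambda$ of $\widehat S$. The objective then dominates the coercive function $\langle S,\Theta\rangle-\log\det\Theta$, so it has a minimizer.

If $\lambda<\delta(\widehat S)$, separating the max-norm ball from the PSD cone gives $Y\succeq0$ with $\langle\widehat S,Y\rangle+\lambda\sum_{j,k}|Y_{jk}|<0$. The objective tends to $-\infty$ along $I+uY$ as $u\to\infty$. Now apply Theorem 4.2. □

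## E Proof of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* The matrix $(P-B)_-$ is the Frobenius projection of $B-P$ onto the PSD cone. It therefore minimizes $\|X-B\|_{\rm F}^2+2\langle X,P\rangle$ over $X\succeq0$. Compare it with $X=\Pi B\Pi$, where $\Pi$ is any orthogonal projector. Since $P\succeq0$,
$$\|(P-B)_--B\|_{\rm F}^2\le2\psi^2\operatorname{rank}(I-\Pi)+2\psi\operatorname{tr}(\Pi P\Pi).\tag{E.1}$$

Suppose that $n\ll d\ll n^2$. Let $\Pi$ project onto the orthogonal complement of the vectors $(\mathrm{He}_l(Z_{ij}))_{j\le d}$, for $i\le n$ and $1\le l\le L$. Then
$$\operatorname{rank}(I-\Pi)\le nL,\qquad\mathbb E\operatorname{tr}(\Pi P\Pi)\le d\sum_{l>L}\kappa_l.$$
Let $n\to\infty$ and then $L\to\infty$. Lemma 3.1 and the contraction property of $A\mapsto A_-$ give the result.

If $n^2\ll d\ll n^3$, apply (E.1) with $(\frac\pi2\widehat T,B')$ in place of $(P,B)$. Take $\Pi$ to be the projector onto $\ker\widehat T$, and note that $\operatorname{rank}\widehat T\le n^2=o(d)$.

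Finally,
$$\widehat S_+-\mathcal L[\Sigma]=(\widehat S-\Sigma)+\{\widehat S_--(\mathcal L[\Sigma]-\Sigma)\}.$$
The first term is $o_P(1)$ in max norm. Markov's inequality over columns handles the second. □

*Proof of Corollary 4.5.* Every stationary point satisfies $\|\widehat S_+\theta-e_j\|_\infty\le\lambda$. Suppose that $\theta$ is supported on $\{j-1,j,j+1\}$.

Consider rows $j+1+a$ and columns $j+1-b$ of $\mathcal L[\Sigma]$, for $a,b\in\{0,1,2\}$. They form the matrix $(\mathcal L(r^{a+b}))_{a,b}$. This is the moment matrix of a positive measure with an atom at $r^l$ for every odd $l$, so it is positive definite.

For all but $o_P(d)$ nodes, the corresponding block of $\widehat S_+$ therefore has a bounded inverse. This forces $\|\theta\|_1\le C\lambda$. Row $j$ then gives $1-\lambda\le C\lambda$, which fails for small $\lambda$. After rescaling, the same argument applies to $\mathcal L/\mathcal L(1)$. □

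## F Proof of Theorem 4.6

*Proof.* Since $\delta(\widehat S)\le1$, we have $\|\widetilde S\|_{\max}\le3$ for large $n$. Write $\mathbb E_0$ for expectation under $\Sigma=I$.

*Step 1: every projection has the same linear part.* Let $\Sigma=I$, and define the linear functional $\tau(\mathsf g)=nd^{-2}\langle N(\mathsf g),\widetilde S\rangle$. Pair the matrix of Lemma D.1 with $\widehat S-\widetilde S$, use Theorem 4.2, and let $\epsilon\to0$. For every nonzero admissible $\mathsf g$ this gives
$$\langle\mathsf g,\mathsf k\rangle-\tau(\mathsf g)\le\sigma\|\mathsf g\|+o_P(1).$$
By (D.3), $\langle\mathsf h,\mathsf k\rangle-\tau(\mathsf h)\ge\sigma^2-o_P(1)$. Apply the display to $\mathsf h+u\mathsf g$ and use
$$\sigma\|\mathsf h+u\mathsf g\|\le\sigma^2+u\langle\mathsf g,\mathsf h\rangle+u^2\|\mathsf g\|^2/2.$$
We obtain $u\{\langle\mathsf g,\mathsf p\rangle-\tau(\mathsf g)\}\le u^2\|\mathsf g\|^2/2+o_P(1)$. Taking small $u$ of both signs shows that $\tau(\mathsf g)\to\langle\mathsf g,\mathsf p\rangle$ in probability. By (D.2), $\tau(\mathsf g)$ is bounded in $L^2$, so
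$$\mathbb E_0\tau(\mathsf g)\to\langle\mathsf g,\mathsf p\rangle.\tag{F.1}$$

*Step 2: one edge.* Keep the given $\rho$, but plant a single edge. A correlation $\pm\rho$ between columns $j$ and $k$ has likelihood ratio $L_{\pm\rho}(z_j,z_k)$, the Mehler kernel. This operator multiplies Hermite polynomials of degree $l$ by $(\pm\rho)^l$. Put $L=(L_\rho-L_{-\rho})/2$. For cliques of size two, the left side of (4.1) equals
$$\frac{\mathbb E_0\langle\mathbf L,\widetilde S\rangle}{d(d-1)}.$$

Let $\bar x$ be $x$ truncated to $[-K,K]$, and set $\mathsf g(x,y)=\bar x\bar y$. The kernel $H=L-\rho\sum_i\bar x_i\bar y_i$ satisfies
$$\|H\|_{\rm op}\le\rho^3+2\rho\|\zeta-\bar\zeta\|_{L^2}.$$
For fixed $q\ge2$ and large $n$, a Gaussian integral gives
$$\mathbb E_0L_{\pm\rho}^q=\{(1-\rho^2)^{q-1}(1-(q-1)^2\rho^2)\}^{-n/2}\le d^{q^2c_1^2}.$$
The $L^q$ norm of the linear term is $O(\sqrt{\log d})$. Bounding a maximum by a sum of $q$th powers, we find
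$$R^2\le Cd^{1+4/q+2qc_1^2}\log d.$$
Also $d\rho^2\ge c_1^2d^{c_0/(1+c_0)}$. Choose $q$ large and then $c_1$ small, so that $R\sqrt{\log d}=o(d\rho)$.

We have $|\langle\mathbf H,\widetilde S\rangle|\le3d\|\mathbf H\|_2$. By Lemma B.1, the one-edge average is
$$\rho\{\mathbb E_0\tau(\mathsf g)+O(\|\zeta-\bar\zeta\|_{L^2})+o(1)\}.$$
Using (F.1) and letting $K\to\infty$, it equals $(\Gamma+o(1))\rho$.

*Step 3: a clique.* Given $z_1,\dots,z_d$, draw the scales, uniform signs $\varepsilon_j$ and a uniform permutation $\varpi$. Compute $\widetilde S$ from the latent sample whose column $\varpi(j)$ is $\varepsilon_jz_j$. Let $F(z)$ be the conditional mean of $\varepsilon_1\varepsilon_2\widetilde S_{\varpi(1)\varpi(2)}$.

The left side of (4.1) is $\mathbb EF$, where $z_1,\dots,z_s$ have mutual correlation $\rho$ and the other columns are independent. The function $F$ is bounded by $3$ and symmetric in $z_3,\dots,z_d$. Take its Hoeffding decomposition in these variables under $\mathbb E_0$:
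$$F=\sum_{J\subseteq\{3,\dots,d\}}F_J,\qquad\mathbb E_0F_J^2\le9\binom{d-2}{|J|}^{-1}.$$
Step 2 gives $\mathbb EF_\emptyset=(\Gamma+o(1))\rho$. Also $\mathbb EF_J=0$ unless $J\subseteq\{3,\dots,s\}$.

If $|J|=l\ge1$, then $F_J$ involves $m=l+2\le\min(3l,s)$ columns, with equicorrelation matrix $\Sigma_m$. Their chi-square divergence from independence is
$$\det\{I-(\Sigma_m-I)^2\}^{-n/2}-1\le n\rho^2m^2e^{n\rho^2m^2}\le9l^2n\rho^2d^{3lc_1^2}.$$
Now use $\mathbb E_0F_J=0$, Cauchy–Schwarz, and $\binom{s-2}l\binom{d-2}l^{-1/2}\le(s^2/d)^{l/2}$. For small $c_1$,
$$\sum_{J\ne\emptyset}|\mathbb EF_J|\le9\rho\sqrt n\sum_{l\ge1}l\,\big(s^2d^{3c_1^2-1}\big)^{l/2}=o(\rho).$$
This proves (4.1).

*Step 4: consequences.* Let $v=w/\sqrt s$. By (4.1), for some $w$, the off-diagonal part of $v^T(\Sigma_w-\widetilde S)v$ has mean at least $(1-\Gamma-o(1))(s-1)\rho$. Removing a diagonal at most doubles a spectral norm. This gives the lower bound in (4.2).

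For $s=2$, the error is at most $C\|\widehat S-\Sigma_w\|_{\max}$, whose second moment is $O(\rho^2)$. The Paley–Zygmund inequality gives the claim in probability.

For $s=\lfloor n/\log d\rfloor$, the diagonal contributes $o(1)$ in mean. So $v^T(\Sigma_w-\widetilde S)v$ has mean at least $c$. It is at most $3/2$, because $\widetilde S\succeq0$. Hence it exceeds $c/2$ with probability bounded away from zero.

It remains to prove the upper bound in (4.2). The sign vector of a centered Gaussian vector is sub-Gaussian, with a constant depending only on the condition number of its covariance (Barber and Kolar, 2018). The matrix $\widehat T_{\mathcal S\mathcal S}$ is an average of sample second-moment matrices, each built from $\lfloor n/2\rfloor$ independent such vectors. The standard covariance bound (Vershynin, 2012, Theorem 5.39) gives
$$\mathbb E\|(\widehat T-T)_{\mathcal S\mathcal S}\|_2\le C\sqrt{s/n}.$$
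Schur multiplication by a correlation matrix does not increase the spectral norm. Thus $\|\widehat T^{\circ l}-T^{\circ l}\|_2\le l\|\widehat T-T\|_2$ on this block. Summing the sine series gives the upper bound. □
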